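# Stability of symmetric copulas with a prescribed sub-track section

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the known constructions of symmetric copulas with a prescribed sub-track section can be extended. The section is given along an increasing curve from $(x_0,0)$ to $(1,1-x_0)$ lying on or below its chord, and a construction must treat every section that some symmetric copula possesses. We characterize the sections at which a construction can be continuous. For sub-diagonal sections of symmetric copulas with positive density, the criterion is exactly the monotonicity hypothesis of the known construction. Then, we prove that an order-preserving construction exists if and only if $x_0\ge 1/2$. The same threshold holds for continuous constructions when the curve and its inverse are absolutely continuous. Finally, for sub-diagonal sections, we show that the unavoidable jump is exactly $x_0/3$ for $x_0\le 3/11$, and that the unavoidable reversal of the concordance order is exactly $x_0/2$ for $x_0\le 1/4$.

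**Keywords:** Copula; Symmetry; Sub-track section; Continuous selection; Concordance order.

## 1 Introduction

Copulas describe the dependence between random variables separately from their margins, and symmetric copulas correspond to exchangeable pairs (Nelsen, 2006). When a copula is known only along a curve, one needs a method that extends these values to the unit square. Such a method should turn close data into close copulas, and larger data into more concordant copulas.

For a diagonal section $\delta$, both requirements are met by the diagonal copula and the Bertino copula (Fredricks and Nelsen, 1997, 2002). These copulas are symmetric, and for $v\le u$ they are given by
$$K_\delta(u,v)=\min\Big\{v,\frac{\delta(u)+\delta(v)}2\Big\},\qquad B_\delta(u,v)=v-\min_{t\in[v,u]}\big(t-\delta(t)\big).$$
The topology of these families was studied by Durante et al. (2026). De Baets et al. (2019) extended the Bertino copula to track sections. Best-possible upper bounds were found by Kokol Bukovšek et al. (2024) for diagonal sections and by Ouyang et al. (2025) for track sections.

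Quesada-Molina et al. (2008) introduced sub-diagonal sections $\Gamma(t)=C(x_0+t,t)$. Recently, Xie and Zou (2026) extended their approach to *sub-track sections* $\Gamma(t)=C(\psi(t),t)$, where $\psi$ increases from $x_0$ to $1$ and $\psi(t)\ge x_0+t$. For every such section they obtained a copula $B_\Gamma$ and a symmetric quasi-copula $B^*_\Gamma$. Both depend continuously and monotonically on $\Gamma$. They also obtained a symmetric *copula*, for $x_0\le1/2$ and under three monotonicity hypotheses. For sub-diagonal sections two of these are automatic, and the third reads
$$\Gamma(t)-\Gamma(t-x_0)\ \text{ is nondecreasing on }[x_0,1-x_0].\tag{1}$$

Two questions follow. Can a better formula treat all sections of symmetric copulas and remain continuous or order-preserving? If not, where must it fail, and by how much?

In this paper, we show that no formula is order-preserving when $x_0<1/2$ (Theorem 13). None is continuous either, unless the curve is singular in a sense that we identify exactly (Theorem 12). We also find all sections at which continuity is possible (Theorem 8). For the sub-diagonal section of a symmetric copula with positive density, the outcome is a dichotomy. If (1) holds, an explicit construction satisfies a Lipschitz estimate at $\Gamma$. If (1) fails, every construction jumps at $\Gamma$ (Theorem 10 and Proposition 14). The second case includes all Gaussian copulas with correlation in $(0,1)$ when $x_0<1/3$. For sub-diagonal sections, Theorem 15 gives the size of both failures, exactly for $x_0\le1/4$ and within a factor $4/3$ for every $x_0<1/2$.

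Our starting point is that the total variation of a section forces mass on one side of the curve. This idea is due to Kokol Bukovšek et al. (2024) and was carried over to tracks by Ouyang et al. (2025). The new point is that, under symmetry, the masses forced at $t$ and at $\psi(t)$ compete for the same part of the margin. Arbitrarily small oscillations of the section can decide this competition either way.

The paper proceeds as follows. Section 2 fixes the notation. Section 3 gives lower bounds for the jump of a construction, and Section 4 characterizes stability. Section 5 treats the concordance order. Section 6 contains the best-possible constants, and Section 7 concludes.

## 2 Preliminaries

In this section, we describe symmetric copulas by their mass below the diagonal and attach several measures to a sub-track section. Throughout, $\lambda$ is Lebesgue measure on $[0,1]$ and $\|\cdot\|$ is the uniform norm.

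### 2.1 Symmetric copulas

A *copula* is the distribution function of a probability measure on $[0,1]^2$ with uniform margins. It is *symmetric* if $C(u,v)=C(v,u)$. The symmetric copulas form a compact convex set.

Let $\Delta=\{(u,v):0\le v<u\le1\}$. For a finite measure $\pi$ on $\Delta$, let its *load* $\ell(\pi)$ be the sum of its two marginals, and put
$$N_\pi(u,v)=\pi\big((u,1]\times[0,v]\big).$$
Suppose that $\ell(\pi)\le\lambda$. Adding the mirror image of $\pi$ and placing $\lambda-\ell(\pi)$ on the diagonal gives a symmetric copula $C[\pi]$. Every symmetric copula arises in this way, and
$$C[\pi](u,v)=v-N_\pi(u,v),\qquad v\le u.\tag{2}$$

### 2.2 Sub-track sections and constructions

Fix $x_0\in(0,1)$, put $L=1-x_0$, and fix an increasing homeomorphism $\psi:[0,L]\to[x_0,1]$ with $\psi(t)\ge x_0+t$. In the notation of Xie and Zou (2026), $\psi=x_0+\phi_{x_0}^{-1}$, and the inequality is their assumption $\phi_{x_0}(t)\le t$. The *sub-diagonal case* is $\psi(t)=x_0+t$.

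Let $\mathcal S$ be the compact set of all sections $\Gamma(t)=C(\psi(t),t)$, $t\in[0,L]$, of symmetric copulas. Let $\mathbb S_\Gamma$ be the class of symmetric copulas with section $\Gamma$.

**Definition 1.** A *construction* is any map $T$ on $\mathcal S$ with $T(\Gamma)\in\mathbb S_\Gamma$ for all $\Gamma$. Its *jump* at $\Gamma$ is
$$\operatorname{osc}_T(\Gamma)=\lim_{\eta\downarrow0}\operatorname{diam}\big\{T(\tilde\Gamma):\tilde\Gamma\in\mathcal S,\ \|\tilde\Gamma-\Gamma\|<\eta\big\}.$$
It is *order-preserving* if $\Gamma\le\tilde\Gamma$ implies $T(\Gamma)\le T(\tilde\Gamma)$. A section $\Gamma\in\mathcal S$ is *stable* if some construction is continuous at $\Gamma$.

### 2.3 Measures attached to a sub-track section

Measures on $[0,L]$ are extended by zero to $[0,1]$, and absolutely continuous measures are identified with their densities. For a measure $\nu$ on $[0,L]$, let $\nu^\psi$ be its image under $\psi$, and let $\hat\nu$ be its image under $t\mapsto(\psi(t),t)$. Thus $\ell(\hat\nu)=\nu+\nu^\psi$. For a measure $\nu$ on $[0,1]$, put $\nu_\psi(E)=\nu(\psi(E))$ for $E\subseteq[0,L]$. Convergence of measures on an interval means uniform convergence of their distribution functions.

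We write $u^*=\psi^{-1}(\max\{u,x_0\})$ and $v^*=\min\{v,L\}$. The band between the diagonal and the curve, with the curve included, is
$$\Sigma=\{(u,v)\in\Delta:u\le\psi(v^*)\}.$$
Mass in $\Sigma$ does not contribute to $N_\pi(\psi(t),t)$, so it does not affect the section.

For $\Gamma$ continuous and of bounded variation, put $g(t)=t-\Gamma(t)$. Let $dg=p-n$ be the Jordan decomposition, and set
$$r=\lambda-p-n^\psi.$$
Indices and tildes on $\Gamma$ are passed on to all objects derived from it.

**Lemma 2.** *Let $g\ge0$ be continuous and of bounded variation, with $g(0)=g(L)=0$.*

*(i) Let $\pi$ be a finite measure on $\Delta$ with $N_\pi(\psi(t),t)=g(t)$ for all $t$. Then its restriction to $\Delta\setminus\Sigma$ has $v$-marginal at least $p$ and $u$-marginal at least $n^\psi$.*

*(ii) There is a measure $\beta$ on $\Delta\setminus\Sigma$ with exactly these marginals such that $N_\beta(\psi(t),s)=\min_{[s,t]}g$ for $s\le t$.*

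*In particular, $\Gamma\in\mathcal S$ if and only if $r\ge0$.*

*Proof.* (i) Let $a$ and $b$ be the $v$- and $u$-marginals of the restriction. On $\Delta\setminus\Sigma$, the inequality $u\le\psi(t)$ implies $v\le t$. Hence $g(t)=a[0,t]-b_\psi[0,t]$, and the claim follows from the minimality of the Jordan decomposition.

(ii) We use the pairing that underlies the Bertino copula. For $c>0$, place a unit mass at $(\psi(t'),s')$ for each component $(s',t')$ of $\{g>c\}$. Integrate over $c$ to obtain $\beta$. The number of components with $s'\le s$ and $t'>t$ is one if $c<\min_{[s,t]}g$ and zero if $c>\min_{[s,t]}g$. This gives the formula.

Distinct components have distinct endpoints, unless $c$ is one of the countably many local minimum values of $g$. By Banach's indicatrix theorem, the total variation of $g$ is $\int\#\{g=c\}\,dc$. So twice the mass of $\beta$ is at most the mass of $p+n$, and both inequalities in (i) are equalities.

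The last assertion follows from (i) in one direction, and by taking $C[\beta]$ in the other. ∎

For a nonatomic measure $w$ on $[0,L]$ and $v\le u$, Lemma 2 gives
$$N_{\beta+\hat w}(u,v)=\begin{cases}\min_{[v^*,u^*]}g,& v^*\le u^*,\\[2pt] (p+w)[0,v^*]-(n+w)[0,u^*],& u^*\le v^*.\end{cases}\tag{3}$$

Now let $\Gamma\in\mathcal S$. Copulas are nondecreasing and 1-Lipschitz in each variable, so $d\Gamma=\gamma\,(dt+d\psi)$ for a Borel function $\gamma:[0,L]\to[0,1]$. Hence $dg=(1-\gamma)\,dt-\gamma\,d\psi$, and
$$h:=(1-\gamma)\,dt-p=\gamma\,d\psi-n$$
is the minimum of the two measures $(1-\gamma)\,dt$ and $\gamma\,d\psi$.

**Definition 3.** A measure $w$ on $[0,L]$ is *admissible* for $\Gamma$ if $0\le w\le h$ and $w+w^\psi\le r$. The *conflict measure* of $\Gamma$ is the signed measure
$$e=\bar w+\bar w^\psi-r,\qquad\text{where }\ \bar w=\min\{h,r,r_\psi\}.$$

Every admissible $w$ satisfies $w\le\bar w$, and $\bar w$ itself is admissible exactly when $e\le0$. Moreover,
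$$e\le r,\qquad e\le e_0:=h+h^\psi-r.\tag{4}$$
The density of $e_0$ is $\gamma\circ\psi^{-1}-\gamma$ on $[x_0,L]$ and is nonpositive elsewhere.

## 3 Lower bounds for the jump of a construction

In this section, we show that close sections can have distant classes $\mathbb S_\Gamma$. An interval $J=[y,z]\subseteq[x_0,L]$ is called *short* if $z\le\psi(y)$. In that case $\psi^{-1}(J)$, $J$ and $\psi(J)$ have disjoint interiors.

**Lemma 4.** *If $J$ is short, $C_1\in\mathbb S_{\Gamma_1}$ and $C_2\in\mathbb S_{\Gamma_2}$, then*
$$\|C_1-C_2\|\ge p_1(J)+n_2^\psi(J)-\lambda(J).$$

*Proof.* Write $C_i=C[\pi_i]$ and
$$D_i=N_{\pi_i}(z,z)-N_{\pi_i}(y,y)=\pi_i\big((z,1]\times J\big)-\pi_i\big(J\times[0,y]\big).$$
The two masses on the right add up to at most $\lambda(J)$. Since $J$ is short, Lemma 2(i) shows that the first is at least $p_i(J)$ and the second is at least $n_i^\psi(J)$. Thus $D_1\ge2p_1(J)-\lambda(J)$ and $D_2\le\lambda(J)-2n_2^\psi(J)$. By (2), $D_1-D_2\le2\|C_1-C_2\|$. ∎

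**Example 5.** Consider the sub-diagonal case with $x_0=1/4$. Divide each of $[1/8,3/8]$ and $J=[3/8,5/8]$ into $k\ge2$ equal cells, and split every cell in the ratio $2:1$. Let $g_1$ and $g_2$ vanish at $0$, with slope $1$ on $[0,1/8]$ and slope $-1$ on $[5/8,3/4]$. On the two parts of each cell, give them the following slopes.

| | cells of $[1/8,3/8]$ | cells of $J$ |
|---|---|---|
| $g_1$ | $0,\ -1$ | $1,\ -1$ |
| $g_2$ | $-1,\ 1$ | $0,\ 1$ |

Both functions are nonnegative and vanish at $3/4$. A slope $-1$ at $t$ is never accompanied by a slope $1$ at $t+1/4$. So $r_1,r_2\ge0$ and $\Gamma_1,\Gamma_2\in\mathcal S$.

We have $\|\Gamma_1-\Gamma_2\|=1/(6k)$, while $p_1(J)=n_2^\psi(J)=1/6$. By Lemma 4, every symmetric copula with section $\Gamma_1$ is at distance at least $1/12$ from every symmetric copula with section $\Gamma_2$, however large $k$ is.

The next lemma produces such oscillations near an arbitrary section. It uses the familiar device of fast periodic switching, with the phase kept constant along the orbits of $\psi$.

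**Lemma 6.** *If $w$ is admissible for $\Gamma\in\mathcal S$, there are $\Gamma_k\in\mathcal S$ with $\Gamma_k\to\Gamma$, $p_k\to p+w$ and $n_k\to n+w$.*

*Proof.* Each $t\in[0,1]$ can be written uniquely as $\psi^{j(t)}(f(t))$ with $j(t)\ge0$ and $f(t)\in[0,x_0)$. Put
$$\Theta(t)=j(t)+\lambda\{s:f(s)\le f(t)\}.$$
This function is continuous and increasing, with $dt\le d\Theta$ and $\Theta\circ\psi=\Theta+1$. Hence also $d\psi\le d\Theta$. Let $\xi_k$ be the fractional part of $k\Theta$, so that $\xi_k\circ\psi=\xi_k$.

Write $p+w=A\,dt$ and $n+w=B\,d\psi$, with Borel functions $0\le A\le1-\gamma$ and $0\le B\le\gamma$. Then $A+B\le1$ everywhere. By admissibility, $A+B\circ\psi^{-1}\le1$ a.e. on $[x_0,L]$. Define
$$A_k=\mathbf 1\{\xi_k<A\},\qquad B_k=\mathbf 1\{\xi_k>1-B\}.$$
The two inequalities give
$$A_kB_k=0,\qquad A_k\,dt+(B_k\,d\psi)^\psi\le\lambda.\tag{5}$$

We have $A_k\to A$ and $B_k\to B$ weakly* in $L^\infty(d\Theta)$. For constant $A$ and $B$, this is the averaging of periodic functions in the variable $\Theta$. It extends to simple functions, and then to all $A$ and $B$ by uniform approximation from above and below. Consequently $A_k\,dt\to p+w$ and $B_k\,d\psi\to n+w$, and
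$$G_k(t)=\int_0^tA_k\,ds-\int_0^tB_k\,d\psi$$
converges uniformly to $g$.

It remains to restore nonnegativity and the value at $L$. Put
$$\kappa_k(t)=\max\Big\{\min_{[0,t]}G_k,\ \min_{[t,L]}G_k\Big\},\qquad g_k=G_k-\kappa_k.$$
Then $g_k\ge0$ and $g_k(0)=g_k(L)=0$. The function $\kappa_k$ is nonincreasing up to a minimum point of $G_k$ and nondecreasing after it. Its total variation is therefore $G_k(L)-2\min G_k$, which tends to $0$.

On $\{g_k>0\}$, the function $\kappa_k$ is locally constant. The level set $\{g_k=0\}$ carries no variation of $g_k$. Thus $p_k$ and $n_k$ are the restrictions of $A_k\,dt$ and $B_k\,d\psi$ to $\{g_k>0\}$, and the mass removed is at most the variation of $\kappa_k$. This proves the convergence. Finally, $\Gamma_k\in\mathcal S$ by (5) and Lemma 2. ∎

**Proposition 7.** *For every construction $T$, every $\Gamma\in\mathcal S$ and every short interval $J$, we have $\operatorname{osc}_T(\Gamma)\ge e(J)$.*

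*Proof.* Since $J$ is short, the restrictions of $\bar w$ to $J$ and to $\psi^{-1}(J)$ are both admissible. Apply Lemma 6 to each of them, and Lemma 4 to the two resulting sequences. In the limit,
$$\operatorname{osc}_T(\Gamma)\ge(p+\bar w)(J)+(n+\bar w)^\psi(J)-\lambda(J)=e(J).\qquad∎$$

The variations $p(J)$ and $n^\psi(J)$ are lower semicontinuous in $\Gamma$. So the two sequences can be moved into any dense subset of $\mathcal S$, such as the sections of symmetric polynomial copulas. Restricting a construction to these sections does not remove the jump.

## 4 Characterization of stable sub-track sections

In this section, we show that the conflict measure is the only obstruction to continuity.

**Theorem 8.** *A section $\Gamma\in\mathcal S$ is stable if and only if $e\le0$. Moreover, there is a single construction that is continuous at every stable section.*

The proof rests on an approximation lemma. For admissible $w$, let $\mathbb B(\Gamma,w)$ be the closure of
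$$\big\{C[\beta+\hat w+\sigma]:\ \sigma\text{ a measure on }\Sigma,\ \ell(\sigma)\le r-w-w^\psi\big\}.$$
This is a nonempty compact convex subset of $\mathbb S_\Gamma$. It shrinks as $w$ grows, because $\Sigma$ contains the curve.

**Lemma 9.** *Let $\Gamma_k\to\Gamma$ in $\mathcal S$, and let $w_k$ be admissible for $\Gamma_k$. Then there are a subsequence and a measure $w$, admissible for $\Gamma$, such that along the subsequence*
$$\operatorname{dist}\big(C,\mathbb B(\Gamma_k,w_k)\big)\to0\qquad\text{for every }C\in\mathbb B(\Gamma,w).$$

*Proof.* We have $p_k+w_k\le dt$ and $n_k+w_k\le d\psi$, so these measures converge along a subsequence. The difference of the limits is $dg$. Hence the limits are $p+w$ and $n+w$ for some $w\ge0$.

Uniform convergence of $\Gamma_k$ implies that $\gamma_k\to\gamma$ weakly* in $L^\infty(dt+d\psi)$. So the inequality $p_k+w_k\le(1-\gamma_k)\,dt$ passes to the limit, and $w\le h$. Also
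$$0\le\rho_k:=r_k-w_k-w_k^\psi\ \longrightarrow\ \rho:=r-w-w^\psi.$$
Thus $w$ is admissible. By (3), $N_{\beta_k+\hat w_k}\to N_{\beta+\hat w}$ uniformly on $\{v\le u\}$.

It remains to approximate a measure $\sigma$ on $\Sigma$ of load at most $\rho$ by measures on $\Sigma$ of load at most $\rho_k$. Fix $\eta>0$.

*Step 1: moving the mass off the curve.* The part of $\sigma$ on the curve is $\hat\nu$ for a nonatomic $\nu$. Let $q$ be the quantile function of $\nu$, which is strictly increasing. Replace $\hat\nu$ by the image of Lebesgue measure under
$$x\mapsto\big(\psi(q(x)),\,q(x+\eta)\big),\qquad 0<x<\nu[0,L]-\eta,$$
restricted to $\Delta$. This does not increase the load, and it changes $N_\sigma$ by at most $\eta$ on $\{v\le u\}$. After discarding further mass at most $\eta$, we may assume that $\sigma$ has compact support in the interior of $\Sigma$.

*Step 2: adjusting the marginals.* Partition $[0,1]$ into finitely many intervals of length at most $\eta$, so fine that each product $I\times I'$ meeting the support of $\sigma$ lies in $\Sigma$. Let $c_k$ be the minimum of $1$ and the ratios $\rho_k(I)/\rho(I)$ with $\rho(I)>0$. Then $c_k\to1$. For large $k$, define
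$$\sigma_k=c_k\sum_{\sigma(I\times I')>0}\sigma(I\times I')\,\frac{\rho_k|_I}{\rho_k(I)}\otimes\frac{\rho_k|_{I'}}{\rho_k(I')}.$$
This measure lives on $\Sigma$, and $\ell(\sigma_k)\le\rho_k$. At the grid points, $N_{\sigma_k}=c_kN_\sigma$. Both $N_{\sigma_k}$ and $N_\sigma$ are 1-Lipschitz in each variable, so $\limsup\|N_{\sigma_k}-N_\sigma\|\le4\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

We also use the selection theorem of Michael (1956): a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

*Proof of Theorem 8.* By (4), $e\le0$ outside $[x_0,L]$. So if $e\le0$ fails, then $e(J)>0$ for some short interval $J$, and $\Gamma$ is unstable by Proposition 7.

Let $\mathcal S_0=\{\Gamma\in\mathcal S:e\le0\}$. Put $F(\Gamma)=\mathbb B(\Gamma,\bar w)$ on $\mathcal S_0$ and $F(\Gamma)=\mathbb B(\Gamma,0)$ elsewhere. For $\Gamma\in\mathcal S_0$, the set $F(\Gamma)$ lies in $\mathbb B(\Gamma,w)$ for every admissible $w$. Applying Lemma 9 to arbitrary subsequences, we obtain
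$$\operatorname{dist}\big(C,F(\Gamma_k)\big)\to0\quad\text{whenever }\Gamma_k\to\Gamma\in\mathcal S_0\text{ and }C\in F(\Gamma).\tag{6}$$
In particular, $F$ is lower semicontinuous on $\mathcal S_0$, where it has a continuous selection $T_0$.

Let $\mathcal G$ be the closure of the graph of $T_0$, which is compact. Given $\Gamma\in\mathcal S$, choose $(\tilde\Gamma,\tilde C)\in\mathcal G$ with $\|\tilde\Gamma-\Gamma\|$ minimal. Let $T(\Gamma)$ be an element of $F(\Gamma)$ nearest to $\tilde C$.

Suppose that $\Gamma_k\to\Gamma\in\mathcal S_0$. Then $\tilde\Gamma_k\to\Gamma$. By continuity of $T_0$, the only point of $\mathcal G$ above $\Gamma$ is $(\Gamma,T_0(\Gamma))$. Hence $\tilde C_k\to T_0(\Gamma)=T(\Gamma)$. By (6), $T(\Gamma_k)\to T(\Gamma)$. ∎

Under mild regularity, the criterion takes a simple form.

**Theorem 10.** *A section $\Gamma\in\mathcal S$ is stable if*
$$\gamma\big(\psi^{-1}(t)\big)\le\gamma(t)\qquad\text{for a.e. }t\in[x_0,L].\tag{7}$$
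*Suppose that $\psi$ and $\psi^{-1}$ are absolutely continuous, and that $\Gamma$ is the section of a symmetric copula with an a.e. positive density. Then $\gamma=\Gamma'/(1+\psi')$, and (7) is also necessary. In the sub-diagonal case, (7) is condition (1).*

*Proof.* Condition (7) says that $e_0\le0$, so it is sufficient by (4) and Theorem 8.

For necessity, assume that $e\le0$. We show that $\bar w=h$, which gives $e_0=e\le0$. The maps $\psi$ and $\psi^{-1}$ preserve null sets, so we may argue with densities at almost every point.

Let $C[\pi]\in\mathbb S_\Gamma$ have positive density. By Lemma 2(i), $r\ge\ell(\pi|_\Sigma)>0$ a.e. Since $h=\min\{1-\gamma,\gamma\psi'\}$ and $\psi'>0$ a.e., it follows that $\bar w>0$ wherever $0<\gamma<1$. We distinguish two cases.

- Suppose that $h(t)>r(t)$, that is, $n^\psi(t)>\gamma(t)$. As $r(t)>0$, we get $0<n^\psi(t)<1$. This excludes the values $0$ and $1$ for $\gamma(\psi^{-1}(t))$. Hence $\bar w^\psi(t)>0$, and $e(t)\le0$ forces $\bar w(t)<r(t)$.
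- Suppose that $h^\psi(t)>r(t)$, that is, $p(t)>1-\gamma(\psi^{-1}(t))$. Then $0<p(t)<1$, so $0<\gamma(t)<1$. Hence $\bar w(t)>0$, which forces $\bar w^\psi(t)<r(t)$.

Thus the minimum defining $\bar w$ is not attained by $r$ where $r<h$, nor by $r_\psi$ where $r_\psi<h$. Therefore $\bar w=h$.

In the sub-diagonal case $\gamma=\Gamma'/2$, which gives the last assertion. ∎

**Example 11.** Consider the sub-diagonal case. The product copula has $\Gamma'(t)=2t+x_0$, so its section is stable.

For the Gaussian copula with correlation $\varrho\in(0,1)$, let $\Phi$ be the standard normal distribution function, and put $a=\Phi^{-1}(x_0+t)$ and $b=\Phi^{-1}(t)$. Then
$$\Gamma'(t)=\Phi\Big(\frac{a-\varrho b}{\sqrt{1-\varrho^2}}\Big)+\Phi\Big(\frac{b-\varrho a}{\sqrt{1-\varrho^2}}\Big).$$
This tends to $1$ as $t\downarrow0$. It is less than $1$ when $a+b<0$, that is, when $2t+x_0<1$. If $x_0<1/3$, then $\Gamma'(x_0)<1=\Gamma'(0+)$, and (1) fails. So every construction is discontinuous at this section.

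We can now decide which curves admit a continuous construction.

**Theorem 12.** *A construction that is continuous on all of $\mathcal S$ exists if and only if*
$$Z=\{t:\ x_0<t<L,\ \psi'(t)>0,\ (\psi^{-1})'(t)>0\}$$
*is a Lebesgue null set. If $\psi$ and $\psi^{-1}$ are absolutely continuous, this happens exactly when $x_0\ge1/2$.*

*Proof.* Since $h\le\min\{dt,d\psi\}$, the measure $\bar w$ is carried by $\{\psi'>0\}$ and $\bar w^\psi$ is carried by $\{(\psi^{-1})'>0\}$. If $Z$ is null, these two measures are mutually singular. Each is at most $r$, so $e\le0$ for every section, and Theorem 8 applies.

For the converse, take $\theta\in(0,1/2)$ and a short interval $J=[y,z]\subset(x_0,L)$ with
$$\theta\lambda(J)\le\min\{\psi^{-1}(y),\,1-\psi(z)\}.\tag{8}$$
Define $g$ by $g(0)=0$ and
$$p=c_1\lambda|_{[0,\psi^{-1}(y)]}+\theta\lambda|_J,\qquad n^\psi=\theta\lambda|_J+c_2\lambda|_{[\psi(z),1]},$$
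where $c_1,c_2\le1$ are chosen so that all four terms have the same mass. Then $g$ rises and returns to zero twice, and $r\ge0$. So $\Gamma\in\mathcal S$.

We have $r=1-2\theta$ on $J$, and $r=1$ on $\psi^{-1}(J)$ and on $\psi(J)$. Put
$$a_1=\frac{\psi'}{1+\psi'},\qquad a_2=\frac{(\psi^{-1})'}{1+(\psi^{-1})'}.$$
Almost everywhere on $J$, we have $1-\gamma=\theta+(1-\theta)a_1$ and $\gamma\circ\psi^{-1}=\theta+(1-\theta)a_2$. Hence $h=(1-\theta)a_1$ and $h^\psi=(1-\theta)a_2$ there, and
$$e=\min\{(1-\theta)a_1,1-2\theta\}+\min\{(1-\theta)a_2,1-2\theta\}-(1-2\theta)\quad\text{on }J.\tag{9}$$

If $\lambda(Z)>0$, choose $J$ with $\lambda(J\cap Z)>0$, so small that (8) holds for all $\theta<1/2$. For $\theta$ close to $1/2$, (9) gives $e=1-2\theta>0$ on a set of positive measure. So $\Gamma$ is unstable.

The last assertion holds because both derivatives are then positive a.e. ∎

## 5 Concordance order

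Xie and Zou (2026, Section 7.3) proved that $\Gamma\le\tilde\Gamma$ implies $B_\Gamma\le B_{\tilde\Gamma}$. In this section, we determine when a symmetric construction can share this property. Here the regularity of the curve plays no role.

**Theorem 13.** *An order-preserving construction exists if and only if $x_0\ge1/2$.*

*Proof.* Let $x_0\ge1/2$. By Xie and Zou (2026, Proposition 18), $B_\Gamma$ is a copula with section $\Gamma$ that equals $W(u,v)=\max\{u+v-1,0\}$ outside $[x_0,1]\times[0,L]$. Its mass on this rectangle has Lebesgue marginals and lies below the diagonal. Add the mirror image of this mass and the mass of $W$ on $[L,x_0]^2$. The result is a symmetric copula that agrees with $B_\Gamma$ on $\{v\le u\}$. This construction is order-preserving.

Now let $x_0<1/2$ and $k\ge2$. Take a short interval $J=[y,z]\subset(x_0,L)$ and $c>0$ with
$$c\le\psi^{-1}(y),\qquad c+\lambda(J)\le1-\psi(z).\tag{10}$$
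Define
$$g(t)=\begin{cases}\min\{t,c\},&0\le t\le y,\\ c+t-y,&y\le t\le z,\\ \min\{c+\lambda(J),\,1-\psi(t)\},&z\le t\le L.\end{cases}$$
Divide $\psi^{-1}(J)$ at points $s_0<\dots<s_k$. Let $\tilde g$ vanish outside $\psi^{-1}(J)$, and put
$$\tilde g(t)=\min\{c,\ t-s_{i-1},\ \psi(s_i)-\psi(t)\},\qquad t\in[s_{i-1},s_i].$$
We take $c$ small enough that each of these $k$ teeth reaches the height $c$. Then $r,\tilde r\ge0$, so both sections belong to $\mathcal S$. Moreover $\tilde g\le g$, that is, $\Gamma\le\tilde\Gamma$.

Put $v=\psi^{-1}(z)\le y$, and take any $C=C[\pi]\in\mathbb S_\Gamma$ and $\tilde C=C[\tilde\pi]\in\mathbb S_{\tilde\Gamma}$. Since $p=\lambda$ on $J$, Lemma 2(i) shows that the $u$-marginal of $\pi$ vanishes on $J$. Hence
$$N_\pi(y,v)=N_\pi(z,v)=g(v)=c.$$
The same lemma gives $N_{\tilde\pi}(y,v)\ge\tilde n^\psi(J)=kc$. Therefore
$$C(y,v)-\tilde C(y,v)\ge(k-1)c>0,\tag{11}$$
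whichever copulas are chosen. ∎

## 6 The best-possible constants for sub-diagonal sections

Throughout this section, $\psi(t)=x_0+t$ and $x_0<1/2$. Then $p+h=(1+g')/2$ and $n+h=(1-g')/2$ on $[0,L]$, and $h\le1/2$.

Let $Q_\Gamma$ be the symmetric function equal to $v-N_{\beta+\hat h}(u,v)$ for $v\le u$. By (3),
$$Q_\Gamma(u,v)=\begin{cases}v-\min_{[v^*,u^*]}g,&v^*\le u^*,\\[2pt] v-\tfrac12\big(g(u^*)+g(v^*)+v^*-u^*\big),&u^*\le v^*.\end{cases}$$
This function need not be a copula, but the map $\Gamma\mapsto Q_\Gamma$ is order-preserving and 1-Lipschitz. We first use it to obtain a quantitative form of stability under (1).

**Proposition 14.** *There is an explicit construction $T$ such that*
$$\|T(\tilde\Gamma)-T(\Gamma)\|\le5\|\tilde\Gamma-\Gamma\|$$
*for every $\Gamma\in\mathcal S$ satisfying (1) and every $\tilde\Gamma\in\mathcal S$.*

*Proof.* For an arbitrary section, put $E(t)=\int_0^te_0$ and $\varepsilon=\max_{s\le t}\big(E(t)-E(s)\big)$. Let $H$ and $H^\psi$ be the distribution functions of $h$ and $h^\psi$, and set
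$$P(t)=r[0,t]+\min_{[0,t]}E.$$
The derivative of the running minimum is nonpositive and equals $0$ or $e_0$ a.e. Since $r+e_0=h+h^\psi$, we get
$$0\le P'\le r,\qquad H+H^\psi-\varepsilon\le P\le H+H^\psi.$$

Write $H=\chi\circ(H+H^\psi)$, where $\chi$ is nondecreasing and 1-Lipschitz. The functions $H_1=\chi\circ P$ and $H_2=P-H_1$ are continuous and nondecreasing, and they satisfy
$$H-\varepsilon\le H_1\le H,\qquad H^\psi-\varepsilon\le H_2\le H^\psi.$$
In particular, $H_1(1)-\varepsilon\le H_2(1)$. Using quantile functions, let $\sigma$ be the image of Lebesgue measure under
$$x\mapsto\big(H_2^{-1}(x),\,H_1^{-1}(x+\varepsilon)\big),\qquad0<x<H_1(1)-\varepsilon,$$
restricted to $\Delta$. Then $\ell(\sigma)\le r$. For $v\le u$,
$$N_\sigma(u,v)=\big(H_1(v)-\varepsilon-H_2(u)\big)^+,\qquad N_{\hat h}(u,v)=\big(H(v)-H^\psi(u)\big)^+.$$
Hence $N_{\hat h}-2\varepsilon\le N_\sigma\le N_{\hat h}$, and $N_\sigma$ vanishes on the curve. So $T(\Gamma)=C[\beta+\sigma]$ defines a construction with $\|T(\Gamma)-Q_\Gamma\|\le2\varepsilon$.

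On $[x_0,L]$, the function $E$ differs by a constant from $-\frac12\big(\Gamma(t)-\Gamma(t-x_0)\big)$. On the two remaining intervals it is nonincreasing. So if $\Gamma$ satisfies (1), then $\varepsilon=0$ and $\tilde\varepsilon\le2\|\tilde\Gamma-\Gamma\|$. Together with $\|Q_{\tilde\Gamma}-Q_\Gamma\|\le\|\tilde\Gamma-\Gamma\|$, this proves the estimate. ∎

We measure the unavoidable failures of continuity and of the concordance order by
$$\operatorname{Jump}(x_0)=\inf_T\ \sup_{\Gamma}\ \operatorname{osc}_T(\Gamma),\qquad \operatorname{Rev}(x_0)=\inf_T\ \sup_{\Gamma\le\tilde\Gamma}\ \max_{[0,1]^2}\big(T(\Gamma)-T(\tilde\Gamma)\big),$$
where the infima run over all constructions.

**Theorem 15.** *In the sub-diagonal case with $m=1-2x_0>0$,*
$$\min\Big\{\frac{x_0}3,\frac m5\Big\}\le\operatorname{Jump}(x_0)\le\min\Big\{\frac{x_0}3,\frac m4\Big\},$$
$$\min\Big\{\frac{x_0}2,\frac m4\Big\}\le\operatorname{Rev}(x_0)\le\min\Big\{\frac{x_0}2,\frac m3\Big\}.$$
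*In particular, $\operatorname{Jump}(x_0)=x_0/3$ for $x_0\le3/11$, and $\operatorname{Rev}(x_0)=x_0/2$ for $x_0\le1/4$.*

*Proof.* *Lower bounds.* In the proof of Theorem 12, take $\theta=1/3$, $\lambda(J)=\min\{x_0,3m/5\}$ and $y=x_0+\lambda(J)/3$. Then (8) holds, and (9) gives $e=1/3$ on $J$. Proposition 7 yields the first lower bound.

In the proof of Theorem 13, take
$$c=\min\Big\{\frac{x_0}{2k},\frac m{4k+2}\Big\},\qquad y=x_0+c,\qquad\lambda(J)=2kc,$$
with teeth of equal width. Then (10) holds and every tooth has height $c$. Letting $k\to\infty$ in (11) yields the second lower bound.

*Estimates for $e$ and $e_0$.* For $t\in[x_0,L]$, put $D(t)=g'(t)-g'(t-x_0)$. On this interval, $e_0=D/2$ and $0\le r\le1-D$. Thus $-2\le D\le1$, and
$$\int_{x_0}^LD=-g(x_0)-g(L-x_0)\le0.$$
By (4),
$$e^+\le\big(\min\{D/2,\,1-D\}\big)^+\le\min\Big\{\frac13,\frac{D+2}8\Big\},\qquad e_0^+\le\frac{D+2}6.$$
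Both positive parts vanish outside $[x_0,L]$. Hence
$$e^+\le\frac13,\qquad\int e^+\le\frac m4,\qquad\int e_0^+\le\frac m3.\tag{12}$$

*Upper bound for the jump.* Let $d=\min\{x_0/3,m/4\}$, fix $\Gamma\in\mathcal S$, and put $f(t)=\max\{e^+(t),e^+(t+x_0)\}$ on $[0,L]$. If an interval $I$ has length at most $x_0$, then $I$ and $I+x_0$ do not overlap. So (12) gives $\int_If\le d$.

For admissible $w$, put $w'=\max\{w,\bar w-f\}$, so that $w\le w'\le\bar w$. If $w'$ differs from $w$ at $t$ or at $t-x_0$, then
$$w'(t)+w'(t-x_0)\le\bar w(t)+\bar w(t-x_0)-e^+(t)\le r(t).$$
Hence $w'$ is admissible.

Let $\mathbb K$ be the set of all copulas $C[\beta+\widehat{w'}]$ obtained in this way. Any two of the functions $w'$ differ by at most $f$, and $v^*-u^*\le x_0$ for $v\le u$. So (3) gives $\operatorname{diam}\mathbb K\le d$. Moreover, $\mathbb K$ meets every set $\mathbb B(\Gamma,w)$. By Lemma 9 with $w_k=0$, the distance between $\mathbb K$ and $\mathbb S_{\tilde\Gamma}$ tends to $0$ as $\tilde\Gamma\to\Gamma$.

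Fix $\eta>0$. We have shown that, on some neighbourhood of each section, one can choose copulas with the prescribed sections inside a set of diameter at most $d+\eta$. Cover $\mathcal S$ by finitely many such neighbourhoods, with choices $T_i$, and take a subordinate continuous partition of unity $(\chi_i)$. Each $\mathbb S_\Gamma$ is convex, so $T=\sum\chi_iT_i$ is a construction. By continuity of the weights,
$$\operatorname{osc}_T(\Gamma)\le\sum_i\chi_i(\Gamma)(d+\eta)=d+\eta.$$

*Upper bound for the reversal.* Put $f_0(t)=\max\{e_0^+(t),e_0^+(t+x_0)\}$ and $w=(h-f_0)^+$ on $[0,L]$. If $w$ is positive at $t$ or at $t-x_0$, then
$$w(t)+w(t-x_0)\le h(t)+h(t-x_0)-e_0(t)=r(t).$$
So $w$ is admissible, and $T(\Gamma)=C[\beta+\hat w]$ is a construction. Since $0\le h-w\le\min\{1/2,f_0\}$, formulas (3) and (12) give
$$Q_\Gamma\le T(\Gamma)\le Q_\Gamma+\min\{x_0/2,\,m/3\}.$$
The map $\Gamma\mapsto Q_\Gamma$ is order-preserving, and the bound follows. ∎

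For $x_0=1/4$, Theorem 15 shows that the gap $1/12$ in Example 5 is the largest one that can persist between arbitrarily close sections.

## 7 Conclusions

In this paper, we studied constructions of symmetric copulas that treat every possible sub-track section along a curve with $\psi(t)\ge x_0+t$. An order-preserving construction exists exactly when $x_0\ge1/2$. A construction can be continuous at a given section exactly when the conflict measure of that section is nonpositive. For sub-diagonal sections of symmetric copulas with positive density, this is the hypothesis (1) of the known symmetric construction, so no formula defined for all sections can be continuous at such a section when (1) fails.

For sub-diagonal sections, the best-possible jump is $x_0/3$ when $x_0\le3/11$, and the best-possible order reversal is $x_0/2$ when $x_0\le1/4$. For the remaining $x_0<1/2$, we determined these two quantities only within the factors $5/4$ and $4/3$, and their exact values remain open.
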